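# Exact Link Rates for Private and Attack-Resilient Bipartite Containment of Heterogeneous Multi-agent Systems on Signed Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private containment protocol should hide the leaders' trajectories from an eavesdropper while the followers track them. Vanishing masks fail to do so for neutrally stable leaders. This paper determines how much communication the task requires, for digital links, agents without pre-shared keys, and a computationally unbounded eavesdropper on a fixed unknown set of links. We prove an inequality between link rates and leakage that applies to nonlinear, randomized and interactive protocols. It yields the exact rate region for containment with convergence exponent $\alpha$ and privacy against every tap set that does not cut the network, in a sense defined below. Two classes are covered: arbitrary rooted digraphs in which the root carries all leaders, and networks with separate leaders in which every node can reach every follower. Link $\ell$ needs exactly $\nu_\ell q\alpha$ nats per second, where $q$ is the leader dimension and $\nu_\ell$ is an explicit integer. On a 2-connected network of the second class with $N$ nonzero follower targets, $\nu_\ell=N$ on every link. Without privacy, the number of leaders would suffice in place of $N$. One protocol, designed from the known topology, attains all the bounds with zero leakage. It also withstands false data injection of at most exponential growth on all actuators and observers. With two-way links and edge connectivity $2f+1$, rewriting of $f$ links is tolerated with arbitrarily high probability at no additional rate.

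**Index Terms:** Bipartite containment, signed digraph, information-theoretic privacy, data rate, resilient control, exponentially unbounded attacks.

## I. Introduction

Multi-agent systems (MASs) coordinate vehicles, sensors and power converters through local messages. Signed digraphs describe networks in which some interactions are cooperative and others antagonistic [2]. With several leaders, the resulting objective is bipartite output containment: each follower tracks a signed combination of the leaders' outputs [3].

The messages that make coordination possible also expose the system. Wang, Rajabinezhad, Zhang and Zuo [1] therefore ask for bipartite containment that is fully distributed, resilient to exponentially unbounded false data injection (FDI), and private. Their aim is to keep the leaders' states, and the combinations that the followers track, from an eavesdropper on the digital observer layer. Following [4], a leader transmits

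$$\breve x_r(t)=(1+\phi e^{-\sigma t})\big(x_r(t)+\wp e^{-\delta t}\big)$$

with secret parameters. However, $x_r(t)=e^{St}x_r(0)$ and $e^{-St}$ is bounded, so

$$e^{-St}\breve x_r(t)\to x_r(0).\tag{1}$$

One tap on a leader's link thus reveals its whole trajectory to anyone who knows $S$. This leaves open when the privacy sought in [1] is attainable, and whether its cost can be independent of the network size.

Related control work adds noise [5], uses channel noise [6], masks reference signals [7], or keeps the leader dynamics undisclosed [8]. Without privacy, the data rate needed for a given convergence exponent is classical [9].

The closest results come from information theory and cryptography. Jain [10] showed that a random flow hides one message whenever the untapped links join its sender to its receiver, and Chaum [11] masked sums in a similar way. Serving $N$ followers separately by this method costs a factor $N$, and it is natural to expect that they could share keys. Secure network coding achieves such sharing for suitable tap sets [12]. When intermediate nodes generate keys, however, the general capacity problem is as hard as multiple-unicast network coding [13]. The algorithms in [14], [15] bound the number of rounds needed to broadcast a short message against a bounded number of taps. Our converse builds on the correlation bounds of Csiszár and Narayan for secret key agreement [16] and on the three-party link bounds of Data, Prabhakaran and Prabhakaran [17]. To our knowledge, the rate regions below are new even for broadcasting a single secret.

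The contributions are as follows. All are for the model of Section II.

- **A rate–leakage inequality** holds on every network (Theorem 1). On single-leader rings with nonzero targets and bounded link rates, it implies that an average link leaks almost the full information rate needed for tracking as $N$ grows.
- **The exact rate region** is found for the two network classes in the abstract (Theorem 2). One protocol minimizes the rates of all links simultaneously. Under a nondegeneracy condition on the targets, it is private against every tap set against which any protocol can be private.
- **Resilience requires no additional rate.** This holds for exponentially growing FDI on both layers (Theorem 2). It also holds, with arbitrarily high probability, for $f$ rewritten links in a two-way $(2f+1)$-edge-connected network (Theorem 3).
- **The cost of one unknown tap** is found exactly on every connected two-way network with one leader, nonzero targets and equal link rates (Theorem 4).

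Section II formulates the problem. Section III gives the design and the main results. Section IV works out examples, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Graph Theory and Notation

There are $N\ge1$ followers, indexed by $\mathscr F$, and $M\ge1$ leaders, indexed by $\mathscr L$. The signed digraph has follower weights $a_{ij}$, with $a_{ii}=0$, and pinning gains $g_{ir}$. Put

$$\Phi=\operatorname{diag}\Big(\sum_j|a_{ij}|+\sum_r|g_{ir}|\Big)-[a_{ij}],\qquad G=[g_{ir}].$$

Messages travel on a finite loopless multigraph $\mathcal N=(V,E)$ whose links are one-way or two-way. It may be the signed digraph itself. Each follower is a node. Every other node is a *leader node* and carries one or more leaders, each leader being carried by exactly one node.

Paths do not repeat nodes. Directed paths and strong components respect the directions of one-way links. Connectedness, cuts and blocks refer to the underlying undirected multigraph. For $U\subset V$, the cut $\partial U$ consists of the links with exactly one end in $U$.

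A *block* is a maximal connected subgraph with no cut node of its own. Each link lies in one block, and a path between two nodes of a block stays in that block. For a node $v$ of a block $\mathcal B$, let $U(\mathcal B,v)$ be the component containing $v$ after the links of $\mathcal B$ are deleted. If $\mathcal N$ is connected, these sets partition $V$ as $v$ ranges over $\mathcal B$.

A *route* is a path that may use links inside a strong component in either direction, and uses all other links forward. Suppose that a node $o$ has a directed path to every node.

- A node $v$ *dominates* $u$ if every route from $o$ to $u$ contains $v$. The set of nodes dominated by $v$, including $v$, is $D_v$.
- For $i\ne o$, the dominators of $i$ occur in the same order on every route from $o$ to $i$. The last one before $i$ is $d(i)$.
- $E_i$ is the set of links that lie on some route from $d(i)$ to $i$.

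By the definition of domination,

$$\text{a route can enter }D_v\text{ from outside only at }v.\tag{2}$$

Entropy $H$ and mutual information $I$ are measured in nats. A signal $z$ *decays with exponent* $\alpha$ if $\limsup_{t\to\infty}t^{-1}\ln\|z(t)\|\le-\alpha$.

### B. Problem Formulation

As in [1], the followers and leaders obey

$$\dot x_i=A_ix_i+B_i(u_i+\gamma_i^a),\quad y_i=C_ix_i,\qquad \dot x_r=Sx_r,\quad y_r=Rx_r,\tag{3}$$

with $x_r\in\mathbb R^q$. Follower $i$ measures $x_i$. The signal $\gamma_i^a$ attacks its actuator, and a second signal $\gamma_i^{OL}$ is added to the differential equation of its observer. Clocks and local digital memory are trusted. The containment error is

$$e_i^s=\sum_{j\in\mathscr F}(a_{ij}y_j-|a_{ij}|y_i)+\sum_{r\in\mathscr L}(g_{ir}y_r-|g_{ir}|y_i).$$

The secret is the matrix $X\in\mathbb R^{q\times M}$ with columns $x_r(0)$.

**Assumption 1.** In the signed digraph, every follower is reachable from some leader.

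**Assumption 2.** $S$ is diagonalizable with imaginary spectrum, and $(S,R)$ is observable.

**Assumption 3.** Each $(A_i,B_i)$ is controllable, and $B_i$ has full column rank. There are $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_i\Pi_i=R$.

**Assumption 4.** The $x_r(0)$ are independent and have bounded densities supported in a known bounded set.

**Assumption 5.** The attacks $\gamma_i^a,\gamma_i^{OL}$ are measurable and bounded in norm by $ce^{\kappa t}$, for some unknown $c,\kappa$.

These assumptions hold throughout. Structural balance is not needed.

**Lemma 1.** The matrix $\Phi$ is nonsingular, and the rows $w_i^\top$ of $\Phi^{-1}G$ satisfy $\|w_i\|_1\le1$. All $e_i^s$ decay with exponent $\alpha$ if and only if all $y_i-Re^{St}Xw_i$ do.

*Proof.* If $\Phi v=Gs$, then $|v_i|$ is at most a weighted average of the numbers $|v_j|,|s_r|$ at the in-neighbors of $i$. Suppose $\|v\|_\infty>\|s\|_\infty$. Then every in-neighbor of a maximizing follower is a maximizing follower, contrary to Assumption 1. Hence $\|v\|_\infty\le\|s\|_\infty$, which proves the first two claims. The last follows from $e^s=-(\Phi\otimes I)\operatorname{col}(y_i-Re^{St}Xw_i)$. ∎

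Thus the *target* $Re^{St}Xw_i$ lies in the convex hull of the points $\pm y_r$. For $U\subset V$, let $W(U)\subset\mathbb R^M$ be spanned by the $w_i$ of the followers in $U$ and the unit vectors of the leaders carried by $U$. Write $\operatorname{rk}U=\dim W(U)$. The vector $w|_U$ agrees with $w$ on the leaders carried by $U$ and is zero elsewhere.

**Definition 1 (Protocol).** Each node $v$ has a private variable $\Omega_v$ containing its initial state and unlimited randomness. These variables are independent. Nodes learn about one another only through the links.

A schedule fixes the order, time, link, direction and finite alphabet of each transmission slot, with finitely many slots in bounded time. Slots may be idle, but in attack-free runs the set of idle slots is deterministic. Data-dependent silence is counted as a symbol. The symbols and control input of a node are measurable causal functions of its private variable, its own measurements and the symbols it has received.

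Let $n_\ell(t)$ be the sum of the logarithms of the alphabet sizes of the slots used on $\ell$ up to time $t$. The protocol has *rates* $(\rho_\ell)$ if $\limsup n_\ell(t)/t\le\rho_\ell$ in every run.

**Definition 2 (Tracking and privacy).** Fix $\alpha>0$ and put $h=q\alpha$. A protocol *tracks* if, under Assumption 5, all $e_i^s$ almost surely decay with exponent $\alpha$.

For a tap set $F\subset E$, let $T_F(t)$ be the record of the symbols on $F$ up to time $t$. The *leakage* in attack-free runs is

$$L(F)=\limsup_{t\to\infty}t^{-1}I\big(X;T_F(t)\big).$$

The protocol is *perfectly private* against $F$ if the entire record on $F$ is independent of $X$.

The eavesdropper knows the dynamics, the graphs and the protocol. The agents do not know $F$.

**Definition 3 (Network types and admissible tap sets).**

- *Type I.* There is one leader node $o$, and it has a directed path to every follower. A set $F$ is *admissible* if every follower is reached from $o$ by a route avoiding $F$.
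- *Type II.* There are any number of leader nodes, and every node has a directed path to every follower. A set $F$ is *admissible* if $\mathcal N-F$ is connected.

The two notions agree when both apply. Type I includes every single-leader digraph satisfying Assumption 1. Type II includes every connected two-way network. It also includes digraphs with strongly connected followers and pinned leaders that only transmit.

**Problem 1.** Find all rate vectors $(\rho_\ell)$ for which one protocol tracks and is perfectly private against every admissible tap set.

## III. Rate-Optimal Privacy-Preserving Attack-Resilient Design

### A. A Rate–Leakage Inequality

Let $U_1,\dots,U_m$ partition $V$, and let $\mathcal T$ be any tree with these parts as its vertices. Deleting an edge $\tau$ of $\mathcal T$ splits $V$ in two. Let $K_\tau\subset E$ be the corresponding cut.

**Theorem 1.** On any network, every tracking protocol satisfies, for every such partition and tree and every $E_0\subset E$,

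$$\sum_{\ell\in E_0}\rho_\ell+\sum_{\tau\in\mathcal T}L(K_\tau\setminus E_0)\ \ge\ h\Big(\sum_{j=1}^m\operatorname{rk}U_j-M\Big).\tag{4}$$

*Proof.* See Appendix A.

A link of $E_0$ may belong to all $m-1$ cuts, yet its rate appears only once. The demands of different cuts on that link therefore add up. Ordinary cut-set bounds give only their maximum.

### B. Protocol Design

The basic operation is a masked sum in the manner of [10], [11]. Let $E'$ be a set of links in which every incident node has a directed path to a receiver $v$. Some nodes $u\ne v$, the *contributors*, hold elements $s_u$ of a finite abelian group. The other nodes have $s_u=0$.

Fix a spanning tree of $E'$ directed towards $v$, and a permitted direction for each remaining link of $E'$. Each non-tree link carries a fresh uniform group element chosen by its sender. Then, starting from the leaves, each $u\ne v$ sends on its tree link

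$$s_u+\sum(\text{symbols received by }u)-\sum(\text{symbols already sent by }u).\tag{5}$$

Every link carries exactly one symbol.

**Lemma 2.** If no symbol is altered, the net amount received by $v$ is $\sum_us_u$. Suppose that each contributor is joined to $v$ by an undirected path in $E'\setminus F$. Then the law of the symbols on $F$ does not depend on $(s_u)$. This remains true if an attacker alters symbols on $F$ as a function of its observations on $F$.

*Proof.* Summing (5) gives the first claim. Given inputs $s$ and $s'$, route each $s_u-s'_u$ to $v$ along an untapped path, with a minus sign on links traversed against their chosen direction. This defines a flow $\varphi$ that vanishes on $F$.

Compare a run on $s'$ with the run on $s$ in which each random mask is shifted by $\varphi_\ell$. By induction along the schedule, the symbols on each link $\ell$ differ by $\varphi_\ell$. The attacker therefore sees and does the same in both runs. The shifted masks are still independent and uniform. ∎

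**Tasks.** A task delivers a vector $Xw$ to one receiver by masked sums.

- *Type I.* For each follower $i$ and each $w$ in a basis of $W(D_i)$, node $d(i)$ sends $Xw$ to $i$ over $E_i$. Tasks are ordered by decreasing $|D_i|$.
- *Type II.* For each block $\mathcal B$ and $v\in\mathcal B$, let $\Lambda(\mathcal B,v)$ consist of the $w\in W(U(\mathcal B,v))$ with $w|_{U(\mathcal B,v)}=0$. For each $w$ in a basis of this space, $v$ receives $Xw$ over the links of $\mathcal B$. Each other node $u\in\mathcal B$ contributes $X(w|_{U(\mathcal B,u)})$. Tasks are ordered by decreasing $|U(\mathcal B,v)|$.

The dimension of $\Lambda(\mathcal B,v)$ is $\operatorname{rk}U(\mathcal B,v)$ minus the number of leaders carried by $U(\mathcal B,v)$. Hence the number of tasks that use link $\ell$ is

$$\nu_\ell=\begin{cases}\displaystyle\sum_{i:\ \ell\in E_i}\operatorname{rk}D_i&\text{for Type I},\\[3mm] \displaystyle\sum_{v\in\mathcal B}\operatorname{rk}U(\mathcal B,v)-M&\text{for Type II, with }\ell\in\mathcal B.\end{cases}\tag{6}$$

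**Stages.** Stage $k\ge1$ occupies the interval $[k^2,(k+1)^2)$ and runs every task once. Put $\Delta_k=e^{-\alpha k^2}$. Let $Q_k$ be the least power of two exceeding $4c_0e^{\alpha(2k-1)}$, where $c_0$ is fixed in Appendix C.

Each contributor divides its current estimate of its contribution by $\Delta_k$ and rounds to $\mathbb Z^q$. The masked sum is run modulo $Q_k$. Within the received residue class, the receiver selects the integer vector whose multiple by $\Delta_k$ is closest to its previous estimate. That multiple is its new estimate. Initial estimates are zero.

**Observer and controller.** Let $\hat z_i(t)$ be follower $i$'s estimate of $Xw_i$ from the last completed stage. With $\mu(t)=e^{t^2}$, set

$$\dot\zeta_i=S\zeta_i-\mu(\zeta_i-e^{St}\hat z_i)+\gamma_i^{OL},\qquad u_i=\Gamma_i\zeta_i-\mu K_i(x_i-\Pi_i\zeta_i).\tag{7}$$

Here $K_i=(B_i^\top P_iB_i)^{-1}B_i^\top P_i$, and $P_i>0$ solves

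$$(A_i+\alpha I)^\top P_i+P_i(A_i+\alpha I)-P_iB_iB_i^\top P_i+I=0.\tag{8}$$

**Remark 1.** The feedback (7) is standard time-varying high-gain damping. Its gain grows even without an attack, and measurement noise is not modeled. The transmitted symbols do not depend on $x_i$ or $\zeta_i$, so the attacks in Assumption 5 cannot affect privacy. The tasks are computed from the topology and the signed weights. The lower bounds allow protocols the same knowledge.

### C. Main Results

**Theorem 2.** Let the network be of Type I or Type II.

(i) If a protocol tracks and has $L(F)=0$ for every admissible $F$, then
$$\rho_\ell\ge\nu_\ell h\quad\text{for every }\ell\in E.\tag{9}$$

(ii) The protocol of Section III-B tracks, has rates $\nu_\ell h$, and is perfectly private against every admissible $F$. Hence (9) is the solution of Problem 1.

(iii) Suppose that every $w_i$ is nonzero (Type I), or that every entry of every $w_i$ is nonzero (Type II). Then every tracking protocol has $L(F)\ge h$ for every inadmissible $F$.

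*Proof.* See Appendices B and C.

**Remark 2.** On a 2-connected Type II network, (6) becomes

$$\nu_\ell=\#\{i\in\mathscr F:w_i\ne0\}\quad\text{for every }\ell.$$

Without privacy, rate $Mh$ suffices, since each leader's residues can be forwarded along a tree. With privacy and nonzero targets, every link needs $Nh$, even if all other links have unlimited rate. On these networks, link rates chosen independently of $N$ cannot solve Problem 1 for all $N$.

We next allow man-in-the-middle attacks, which [1] gives as a motivation for protecting the observer layer. The attacker may rewrite the symbols on a fixed unknown set $J\subset F$ with $|J|\le f$.

**Theorem 3.** Let $\mathcal N$ be connected with all links two-way.

(i) Suppose that $\mathcal N$ is $(2f+1)$-edge-connected. For each $\epsilon>0$ there is a protocol with rates $\nu_\ell h$ and the following properties. It tracks when no symbol is altered. Against every such attacker, for any $F$, the errors decay with exponent $\alpha$ with probability at least $1-\epsilon$. If $F$ is admissible, the attacker's observations are independent of $X$.

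(ii) Suppose that some cut has at most $2f$ links and that all entries of all $w_i$ are nonzero. Then no protocol, at any rates, makes the errors converge to zero with probability greater than $1/2$ against all such attackers.

*Proof.* See Appendix D.

Finally, suppose that only one link is tapped. The *strength* of a connected network is

$$\sigma=\min_{\mathcal P}\frac{|E(\mathcal P)|}{|\mathcal P|-1},$$

where $\mathcal P$ ranges over the partitions of $V$ with at least two parts, and $E(\mathcal P)$ is the set of links between different parts.

**Theorem 4.** Let $\mathcal N$ be connected with all links two-way, let $M=1$, and let every $w_i$ be nonzero. There is a tracking protocol with finite rate $\rho$ on all links that is perfectly private against every single link if and only if

$$(\sigma-1)\rho\ge h.$$

*Proof.* See Appendix E.

## IV. Analytical Case Studies

In these examples $M=1$ and all $w_i\ne0$.

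**Ring.** Place the leader and the followers on a two-way ring. The nonempty admissible sets are the single links. Theorems 2 and 4 both give the rate $Nh$, since $\sigma=(N+1)/N$.

Theorem 1 also describes what happens below this rate. Take singleton parts and $E_0=\{\ell\}$, and let $\mathcal T$ be the rest of the ring. Then

$$\frac1N\sum_{\ell'\ne\ell}L(\{\ell'\})\ \ge\ h-\frac{\rho_\ell}{N}.$$

If even one link has rate $o(N)$, the average link leaks at least $h-o(1)$, whatever mask is used.

**Two-predecessor platoon.** Let the leader be node $0$, with one-way links $i-1\to i$ for $i\ge1$ and $i-2\to i$ for $i\ge2$. A tap set is admissible exactly when each follower keeps an untapped incoming link. Here $d(i)=0$, $D_i=\{i\}$, and $E_i$ consists of all links that end at a node $j\le i$. Each link into follower $j$ therefore needs exactly $(N-j+1)h$.

**Complete network.** With two-way links and $N\ge2$, we have $\sigma=(N+1)/2$. Privacy against one tap needs the common rate $2h/(N-1)$. Privacy against all admissible sets needs $Nh$, the same as on the ring. That rate also suffices against $\lfloor(N-1)/2\rfloor$ rewritten links.

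## V. Conclusion

We have determined the link rates required for private bipartite containment on two classes of networks, and given a protocol that attains them under exponentially growing attacks on both layers. On 2-connected Type II networks with nonzero targets, the required rate of every link is proportional to the number of followers.

The results concern information-theoretic privacy without pre-shared keys, and they place no limit on computational cryptography. For separate leaders outside Type II, Theorem 1 still applies, but we have not determined the exact region. The cost of rewritten one-way links also remains open.

## Appendix

### A. Proof of Theorem 1

Consider attack-free runs up to time $t$.

*Step 1: What tracking requires the nodes to know.* Put $\Xi(w)=\lfloor e^{\alpha t}Xw\rfloor\in\mathbb Z^q$. If $w^1,\dots,w^d$ are linearly independent, then $(Xw^1,\dots,Xw^d)$ has a bounded density by Assumption 4. Hence

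$$H\big(\Xi(w^1),\dots,\Xi(w^d)\big)\ge dht-O(1).\tag{10}$$

Let $Y$ determine the private variables and received symbols of all nodes in a set $U$. We claim that

$$H(\Xi(w)\mid Y)=o(t)\qquad\text{for }w\in W(U).\tag{11}$$

For a follower $i\in U$, the variable $Y$ determines $y_i$ on $[t-1,t]$. Use Lemma 1, the observability Gramian over an interval of length one, and the boundedness of $e^{-St}$. They give an estimate of $Xw_i$ whose error almost surely decays with exponent $\alpha$. The initial states of the leaders in $U$ are known exactly.

For each $0<\beta<\alpha$, it follows that $Y$ determines $Xw$ to within $e^{-\beta t}$ in each coordinate with probability tending to one. Also, $\Xi(w)$ takes at most $e^{O(t)}$ values. Conditioning on whether the estimate succeeds gives

$$H(\Xi(w)\mid Y)\le\ln2+q\ln\big(2e^{(\alpha-\beta)t}+2\big)+o(t).$$

Letting $\beta\uparrow\alpha$ proves (11).

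*Step 2: An upper bound on correlation.* Call the edges of $\mathcal T$, together with the links of $E_0$ that join different parts, *channels*. Regard each symbol sent between different parts on a link outside $E_0$ as relayed hop by hop along $\mathcal T$. The record $T_\tau$ of the channel $\tau\in\mathcal T$ is then $T_{K_\tau\setminus E_0}(t)$.

Let $\Omega^j$ collect the private variables in $U_j$. Let $Z_j$ collect the records of the channels incident to $U_j$, and put $Y_j=(\Omega^j,Z_j)$. By induction along the schedule, $Y_j$ determines every symbol sent or received by a node of $U_j$.

Expand $H(Z_j\mid\Omega^j)$ by the chain rule, in the order of the hops. A symbol sent or relayed by $U_j$ is a function of $\Omega^j$ and the earlier entries of $Z_j$, so it contributes zero. A symbol received on a channel contributes at most its entropy given the earlier symbols on that channel. Each hop has one receiver. Therefore

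$$\sum_jH(Z_j\mid\Omega^j)\le\sum_{\tau}H(T_\tau)+\sum_{\ell\in E_0}n_\ell(t).\tag{12}$$

Number the parts so that each $U_j$ with $j\ge2$ is joined to an earlier part by a tree edge $\tau(j)$. Independence of the private variables and the chain rule give

$$I(Y_j;Y_{<j})=H(Z_j\mid\Omega^j)+H(Z_{<j}\mid\Omega^{<j})-H(Z_{\le j}\mid\Omega^{\le j}).$$

The private variables together determine all symbols, so the sum telescopes to

$$\sum_{j\ge2}I(Y_j;Y_{<j})=\sum_jH(Z_j\mid\Omega^j).\tag{13}$$

*Step 3: A lower bound on correlation.* Fix $j\ge2$ and write $T=T_{\tau(j)}$. Let $d_j$ be the dimension of $W(U_j)\cap W(U_1\cup\dots\cup U_{j-1})$. Let $\Xi$ collect the variables $\Xi(w)$ over a basis of this intersection. The record $T$ is a function of $Y_j$ and also of $Y_{<j}$. Hence

$$\begin{aligned}I(Y_j;Y_{<j})&=H(T)+I(Y_j;Y_{<j}\mid T)\\&\ge H(T)+H(\Xi\mid T)-H(\Xi\mid Y_j)-H(\Xi\mid Y_{<j})\\&\ge H(T)+d_jht-I(X;T)-o(t).\end{aligned}\tag{14}$$

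The second line uses $I(Y;Y'\mid T)\ge I(\Xi;Y'\mid T)-H(\Xi\mid Y,T)$. The third uses (10), (11) and $I(\Xi;T)\le I(X;T)$.

The dimension formula for sums of subspaces gives $\sum_{j\ge2}d_j=\sum_j\operatorname{rk}U_j-M$. Sum (14) and compare with (12) and (13). The terms $H(T_\tau)$ cancel. Dividing by $t$ and taking upper limits proves (4). ∎

The proof also applies to any subnetwork that contains all leader nodes and receives no symbols from outside.

### B. Proof of Theorem 2(i) and (iii)

We need many nested cuts through a given link. The next lemma supplies them by the rubber-band method of [18], [19].

**Lemma 3.** Let $a\ne b$ be nodes of a finite digraph in which every node is reachable from $\{a,b\}$. There is a function $p$ on the nodes, with values in $[0,1]$, $p(a)=0$ and $p(b)=1$, such that:

(a) For $0\le c<1$, every node of $\{p\le c\}$ is reachable from $a$ within that set. Every node of $\{p>c\}$ is reachable from $b$ within that set.

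(b) $p(u)=p(v)$ if and only if some single node meets all directed paths from $\{a,b\}$ to $\{u,v\}$. Paths of length zero are included.

*Proof.* Let a random walk follow arcs backwards, with positive transition probabilities, until it reaches $a$ or $b$. Let $p(v)$ be the probability that it stops at $b$ when started from $v$. At every node other than $a$ and $b$, the value of $p$ is a positively weighted average over the in-neighbors.

Suppose that some nodes of $\{p\le c\}$ are not reachable from $a$ within that set. Among them, consider those with the least value of $p$. None is $a$ or $b$, and none has an in-neighbor with a smaller value. By averaging, all their in-neighbors have the same value, and so belong to the same collection. This contradicts reachability from $\{a,b\}$. The other half of (a) follows in the same way, using the greatest value.

If $z$ meets all paths in (b), the walks from $u$ and $v$ both visit $z$, so $p(u)=p(z)=p(v)$. Otherwise, Menger's theorem gives two node-disjoint paths from $\{a,b\}$ to $\{u,v\}$. Concentrating the transition probabilities on them makes $|p(u)-p(v)|$ tend to one. Thus $p(u)-p(v)$ is a nonzero rational function of the probabilities. A generic choice makes all of these finitely many functions nonzero. ∎

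To prove (i), fix a link $\ell$ with ends $a,b$. For each network type we construct a function $p$ for which every set

$$F_c=\partial\{p\le c\}\setminus\{\ell\},\qquad0\le c<1,$$

is admissible. We then apply Theorem 1 to the level sets of $p$, arranged as a path in increasing order, with $E_0=\{\ell\}$. All leakage terms vanish, so

$$\rho_\ell\ge h\Big(\sum_{\text{level sets }U}\operatorname{rk}U-M\Big).\tag{15}$$

*Type II.* Apply Lemma 3 with every link taken in both directions. By (a), both sides of each level cut are connected, and $\ell$ joins them. Thus $F_c$ is admissible.

Let $\mathcal B$ be the block of $\ell$. The node $v\in\mathcal B$ meets all paths from $\{a,b\}$ to $U(\mathcal B,v)$. No single node meets all paths from $\{a,b\}$ to two distinct nodes of $\mathcal B$. By (b), the level sets are exactly the sets $U(\mathcal B,v)$, and (15) is (9).

*Type I.* If $\ell$ is one-way, let $b$ be its head. Let $\mathcal C$ be the strong component of $b$, and let $Z$ be the set of nodes reachable from $\mathcal C$. Form a digraph $\mathcal H$ whose arcs are the steps allowed in routes. If $o\notin\mathcal C$, contract $V\setminus Z$ into $o$, and add the reverse of each arc from $o$ to $\mathcal C$. In particular, $a$ becomes $o$ if $\ell$ enters $\mathcal C$ from outside.

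In $\mathcal H$, no arc enters $\mathcal C'=\mathcal C\cup\{o\}$ from outside, and every arc within $\mathcal C'$ has a reverse. Every node is reachable from $b$. Apply Lemma 3, and extend $p$ to $V\setminus Z$ by the value $p(o)$.

We first check that $F_c$ is admissible. Suppose $p(o)\le c$. By (a), there is a path from $a$ to $o$ within $\{p\le c\}$. It lies in $\mathcal C'$ and can be reversed. Hence $o$ reaches $a$, and all of $\{p\le c\}$, within that set. It then reaches all of $\{p>c\}$ through $\ell$.

Paths starting at $o$ use none of the added arcs. Moreover, in the original network every node of $V\setminus Z$ is reachable from $o$ within $V\setminus Z$. The paths therefore lift to routes that avoid $F_c$. If $p(o)>c$, then $a\ne o$, so $\ell$ lies inside $\mathcal C$ and can be traversed in both directions. The same argument applies with $a$ and $b$ exchanged.

Now let $i$ be a follower with $\ell\in E_i$. By (2), a route from $o$ to $d(i)$ meets $D_{d(i)}$ only at its end, while a route from $d(i)$ to $i$ stays in $D_{d(i)}$. Concatenating gives a route from $o$ to $i$ that uses $\ell$ after $d(i)$. In $\mathcal H$, let $Q^-$ and $Q^+$ be its portions before and after $\ell$. The path $Q^-$ lies in $\mathcal C'$ and can be reversed. Three consequences follow.

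1. The reverse of $Q^-$ and the path $Q^+$ are disjoint paths from $\{a,b\}$ to $\{o,i\}$. Thus $p(i)\ne p(o)$.
2. Suppose that $z$ meets every path from $\{a,b\}$ to $i$. Then $z\in Q^+$, so $o$ is reachable from $\{a,b\}$ without passing through $z$. It follows that $z$ dominates $i$. Since $z$ comes strictly after $d(i)$, we have $z=i$. By (b), distinct followers $i$ with $\ell\in E_i$ have distinct values of $p$.
3. By (2), neither $a$ nor $b$ lies in $D_i\setminus\{i\}$, and every path from $\{a,b\}$ to $D_i$ contains $i$. Thus $p$ is constant on $D_i$.

The sets $D_i$ with $\ell\in E_i$ therefore lie in distinct level sets, none of which contains $o$. The level set of $o$ has rank $M$, so (15) gives (9). This proves (i).

*Proof of (iii).* In Type II, an inadmissible $F$ contains a cut $\partial U$. After exchanging the sides if necessary, $U$ contains a follower $i$ and its complement contains a leader node. Then $w_i|_{V\setminus U}$ is a nonzero vector of $W(U)\cap W(V\setminus U)$. Theorem 1, with two parts and $E_0=\emptyset$, gives $L(F)\ge h$.

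In Type I, let $U$ be the set of nodes not reached by untapped routes. Choose a strong component $\mathcal C$ that meets $U$ and has no other such component upstream. Let $V'$ consist of the nodes with a directed path to $\mathcal C$. This subnetwork contains $o$ and receives nothing from outside.

Every link between $U\cap\mathcal C$ and the rest of $V'$ is tapped, since otherwise an untapped route would reach $U$. Theorem 1 on $V'$ gives $L(F)\ge h\operatorname{rk}(U\cap\mathcal C)\ge h$. ∎

### C. Proof of Theorem 2(ii)

*Step 1: The tasks are executable.* We check three properties.

- (P1) Every node incident to a task's links has a directed path to the receiver within those links.
- (P2) For admissible $F$, each contributor is joined to the receiver by an untapped undirected path within those links.
- (P3) Each contribution, and each $Xw_i$, is a fixed linear combination of the node's own leader states and the vectors it has received in earlier tasks.

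Consider Type I. A route from $d(i)$ to $i$ meets each strong component, and each block of that component, in a single segment. Suppose that the segment in such a block has distinct ends $u,u'$. By Menger's theorem, every link of the block lies on a $u$–$u'$ path within the block. Substituting that path for the segment gives another route. Hence the whole block belongs to $E_i$.

The block is strongly connected, because a directed path between two of its nodes stays in the component and therefore in the block. Every backward step of the route can thus be replaced by a directed path within $E_i$. This proves (P1). An untapped route from $o$ to $i$ passes through $d(i)$, which proves (P2). Property (P3) follows from $i\in D_i\subsetneq D_{d(i)}$, since $o$ knows $X$.

Consider Type II. If $\Lambda(\mathcal B,v)\ne\{0\}$, then $U(\mathcal B,v)$ contains a follower. A directed path to that follower from a node of $\mathcal B$ reaches $v$ within $\mathcal B$, which proves (P1). If $\mathcal N-F$ is connected, so is $\mathcal B-F$, which proves (P2).

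For (P3), take $w\in\Lambda(\mathcal B,v)$ and $u\in\mathcal B$ with $u\ne v$. Then

$$w|_{U(\mathcal B,u)}=w|_{\{u\}}+\sum_{\mathcal B'\ni u,\ \mathcal B'\ne\mathcal B}w|_{V\setminus U(\mathcal B',u)}.$$

Since $U(\mathcal B,v)\subsetneq U(\mathcal B',u)$, each term of the sum lies in $\Lambda(\mathcal B',u)$, and the tasks for that space come earlier. Similarly, $w_i=\sum_{\mathcal B\ni i}w_i|_{V\setminus U(\mathcal B,i)}$, with terms in the spaces $\Lambda(\mathcal B,i)$.

*Step 2: Accuracy, rate and privacy.* Suppose first that the integer sums are delivered without modular reduction. By (P3) and induction over the finitely many tasks, each stage-$k$ result has sup-norm error at most $c_0\Delta_k$, with $c_0$ independent of $k$ and $X$. Enlarge $c_0$ so that this also holds for the zero estimates at $k=0$.

The integer sum at stage $k$ then differs from the previous estimate divided by $\Delta_k$ by at most

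$$c_0(1+\Delta_{k-1}/\Delta_k)\le2c_0e^{\alpha(2k-1)}<Q_k/2.$$

By induction, modular decoding is always correct. For $t\ge4$, the error $\hat z_i(t)-Xw_i$ is $O(e^{-\alpha(\sqrt t-2)^2})$, so it decays with exponent $\alpha$.

Through stage $k$, link $\ell$ carries $\nu_\ell q\sum_{j\le k}\ln Q_j=\nu_\ell hk^2+O(k)$ nats. Its rate is therefore $\nu_\ell h$. Each masked sum uses fresh randomness, so (P2) and Lemma 2 give perfect privacy.

*Step 3: The attacked loops.* Let $A,B,P,K$ be as in (7) and (8), and consider

$$\dot\varepsilon=A\varepsilon-\mu BK(\varepsilon+\omega)+B\gamma.\tag{16}$$

Suppose that $\omega$ is locally bounded and decays with exponent $\alpha$, and that $\gamma$ is exponentially bounded. We show that $\varepsilon$ decays with exponent $\alpha$. The equation is linear, so its solutions exist for all time.

Put $s=K\varepsilon$ and $\eta=\varepsilon-Bs$. Then $KB=I$, $B^\top P\eta=0$ and $\dot\eta=(I-BK)A\varepsilon$. By (8), $\eta^\top PA\eta\le-\alpha\eta^\top P\eta$. Hence $v_1=(\eta^\top P\eta)^{1/2}$ and $v_2=\|s\|$ satisfy, almost everywhere and for some $c>0$,

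$$\dot v_1\le-\alpha v_1+cv_2,\qquad\dot v_2\le cv_1-(\mu-c)v_2+c\mu\|\omega\|+\|\gamma\|.$$

Fix $0<\beta<\alpha$. The last two terms are at most $c'\mu e^{-\beta t}$ for some $c'$. Choose $t_0$ with $\mu(t_0)/2\ge\beta+c+c^2/(\alpha-\beta)$. For every $C\ge2c'$, the pair

$$Ce^{-\beta t}\Big(\frac c{\alpha-\beta},\,1\Big)$$

is a supersolution of this cooperative system on $[t_0,\infty)$. For large $C$ it dominates $(v_1,v_2)$ at $t_0$, and therefore afterwards. Since $\beta<\alpha$ was arbitrary, the claim follows.

The observer error $\delta_i=\zeta_i-e^{St}Xw_i$ satisfies (16) with $A=S$, $B=K=I$, $\omega=e^{St}(Xw_i-\hat z_i)$ and $\gamma=\gamma_i^{OL}$. The plant error $\varepsilon_i=x_i-\Pi_ie^{St}Xw_i$ satisfies (16) with $\omega=-\Pi_i\delta_i$ and $\gamma=\gamma_i^a+\Gamma_i\delta_i$. Both therefore decay with exponent $\alpha$. Since $y_i-Re^{St}Xw_i=C_i\varepsilon_i$, Lemma 1 completes the proof. ∎

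### D. Proof of Theorem 3

*(i)* We add padded hash checks [20] and elimination of disputed links [21] to the Type II protocol. A node can *announce* a value by sending it to every other node along $2f+1$ link-disjoint paths. Majority decoding is always correct.

The nodes keep a common set $J_0$ of links excluded from the tasks, initially empty. In period $j$, the interval $[j^2,(j+1)^2)$, they use a finite field $\mathbb F_j$ and proceed as follows.

1. Run the current stage with the links of $J_0$ removed from each block.
2. Send a fresh uniform pad $\pi_\ell\in\mathbb F_j$ across each link $\ell\notin J_0$.
3. One node then draws and announces a uniform $\chi\in\mathbb F_j$.
4. Each end of each $\ell\notin J_0$ announces the tag $\pi_\ell+\sum_{n\ge1}b_n\chi^n$. Here the $b_n$ are the bits of the step-1 symbols on $\ell$. Each end uses its own record of the bits and the pad.
5. Add to $J_0$ every link whose two tags differ. If there is such a link, discard this period's results and repeat the stage in the next period.

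Only altered links can produce different tags, so $J_0\subset J$. Hence $\mathcal N-J_0$ and each block minus $J_0$ are connected, and step 1 is always executable. At most $f$ periods are discarded.

Let $m_j=O(j)$ bound the number of step-1 bits on a link in period $j$. If the two records of a link differ, their tags differ by a nonzero polynomial in $\chi$ of degree at most $m_j$. This polynomial is fixed before $\chi$ is drawn, so the alteration is missed with probability at most $m_j/|\mathbb F_j|$.

Take $\epsilon<1$, and let $|\mathbb F_j|$ be the least power of two exceeding $2j^2m_j|E|/\epsilon$. The probability of ever missing an alteration is then less than $\epsilon$. Outside that event, all accepted stages are correct and are delayed by at most $f$ periods. Appendix C then gives tracking. The checks add $O(\ln(j+1))$ nats in period $j$, so the rates are unchanged.

For privacy, let $F$ be admissible and give the attacker all announcements, so that it also knows $J_0$. Condition on $X$ and on the entire history before a masked sum. Since $J_0\subset J\subset F$, Lemma 2 shows that the law of the attacker's new observations depends only on its own previous view. This holds even if earlier alterations have corrupted the inputs.

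The same is true of steps 2–4 taken together. On an untapped link, the two tags are equal and are made uniform by a fresh unseen pad. On a tapped link, the pad is fresh, and the tags are functions of $\chi$ and the attacker's record. By induction, the attacker's entire view is independent of $X$.

*(ii)* We use the standard simulation argument for unreliable links; see [22]. Choose the cut $\partial U$ so that $U$ contains a leader node and its complement contains a follower $i$. Split the cut into sets $J'$ and $J''$ of at most $f$ links each.

Run two independent copies of $U$, both receiving every symbol sent into $U$. Let the complement receive the first copy's symbols on $J'$ and the second copy's symbols on $J''$. Either copy can be regarded as real, with the other simulated by an attacker who reads the cut and rewrites at most $f$ links.

The two values of $Xw_i$ differ almost surely. By Assumption 2, $y_i$ cannot converge to both targets. The two success probabilities therefore sum to at most one. ∎

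### E. Proof of Theorem 4

For necessity, take a partition $\mathcal P$ attaining $\sigma$, with $m$ parts. Choose $m-1$ links that form a tree $\mathcal T$ on the parts, and let $E_0$ be the other links of $E(\mathcal P)$. Each $K_\tau\setminus E_0$ is a single link, and each part has rank one. Theorem 1 gives

$$\big(|E(\mathcal P)|-(m-1)\big)\rho\ge(m-1)h,$$

which is $(\sigma-1)\rho\ge h$.

For sufficiency, the inequality implies $\sigma>1$. Write $\sigma=s/n$ with integers $s>n\ge1$. The Tutte–Nash-Williams theorem [23], [24] states that a multigraph has $s$ edge-disjoint spanning trees if and only if every partition $\mathcal P$ has at least $s(|\mathcal P|-1)$ crossing edges. Apply it after replacing each link by $n$ copies. We obtain $s$ spanning trees that together use each original link at most $n$ times.

Now use a wiretap code as in [12]. At stage $k$, the leader encodes the residue of the rounded vector $X/\Delta_k$ modulo $Q_k$ as $s-n$ elements of a finite field $\mathbb F$. Choose the field so that $|\mathbb F|\ge s$ and

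$$\ln|\mathbb F|=\frac{q\ln Q_k}{s-n}+O(1).$$

These elements are the highest coefficients of a polynomial of degree less than $s$. Its $n$ lowest coefficients are fresh and uniform. The leader evaluates the polynomial at $s$ distinct points and broadcasts one value along each tree.

Every follower recovers the polynomial. A single link sees at most $n$ values, which are uniform and independent of $X$. The rate of each link is at most $nh/(s-n)=h/(\sigma-1)\le\rho$. Decoding and tracking follow as in Appendix C. ∎
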